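\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\def\rP{\mathbb{P}}
\def\sX{{\mathsf X}}
\def\sY{{\mathsf Y}}
\def\sU{{\mathsf U}}
\def\sE{{\mathsf E}}
\def\bu{{\bf u}}
\def\by{{\bf y}}
\def\ug{\underline{\gamma}}

\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Direct Proof of the Existence of Optimal Team Policies under Dominated Observations and Tightness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and elementary proof of Saldi's existence theorem for static teams. A team of finitely many agents on Borel spaces has a deterministic optimal policy if the cost is non-negative and lower semi-continuous, the observations are conditionally independent given the state and have densities with respect to fixed reference measures, and the near-optimal policies are tight. Along a minimizing sequence, we extract a limit of the conditional costs of one agent by the Arzel\`a--Ascoli theorem, fix that agent's response to the limit, and move on to the next agent. No topology on policies or measures and no derandomization step is needed. The corresponding theorem for sequential dynamic teams with lower semi-continuous observation densities follows by static reduction.
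\end{abstract}

\section{Introduction}\label{sec:intro}

A team, in the sense of Marschak \cite{Mar55} and Radner \cite{Rad62}, consists of agents who share a cost but act on different observations. Witsenhausen formulated a general model for such problems \cite{Wit75} and showed how a change of measure turns many dynamic teams into static ones \cite{Wit88}. Already in his two-agent counterexample \cite{Wit68}, it takes work to show that the optimal cost is attained.

General existence theorems were obtained by Gupta, Y\"uksel, Ba\c{s}ar, and Langbort \cite{GYBL15} and by Y\"uksel and Saldi \cite{YS17} through weak convergence of strategic measures, the joint laws of the state, observations, and actions. Saldi \cite{Sal17} weakened the conditions on the observation channels by placing a $w^*$-topology on randomized policies. Later, Y\"uksel \cite{Yuk20} removed the continuity of the channels and required regularity of the cost only in the actions. He passes to independent observations and uses the $w$-$s$ topology on strategic measures. This argument, also presented in \cite[Section~4]{SY22}, is the simplest earlier one that we know. In game theory, the analogous compactness and continuity results go back to Milgrom and Weber \cite{MW85} and Balder \cite{Bal88}, and Einy and Haimanko \cite{EH23} obtained pure equilibria in Bayesian potential games with absolutely continuous information.

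These existence proofs for teams share a plan. One establishes compactness in a space of measures or kernels, checks that a limit point is still a decentralized policy, and proves that the expected cost is lower semi-continuous when all agents' policies vary together. This yields a randomized optimum. A separate result, such as Blackwell's theorem \cite{Bla64}, then removes the randomization.

In this paper, we prove the main theorem of \cite{Sal17} (Theorem~7 there, Theorem~\ref{thm:main} below) without taking a limit of policies or measures. The idea is easiest to see when the spaces are compact, the cost is continuous, and the state and observations are independent. Along a minimizing sequence, let $G^n(y,u)$ be the expected cost when Agent~$1$ observes $y$ and plays $u$. However wildly the other agents' policies oscillate, the functions $G^n$ are equicontinuous, so a subsequence converges uniformly to some $G$. If Agent~$1$ plays a minimizer of $G(y,\cdot\,)$ in every term, this subsequence remains minimizing. After each agent has been treated in turn, the sequence is constant, and its value is a deterministic optimal policy.

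The general case has the same proof, with Lipschitz approximations of the cost and a penalty for leaving compact sets of actions. Each response is a function of the agent's own observation from the start, so there is no information constraint to verify and no randomization to remove. Besides the Arzel\`a--Ascoli theorem, we use only basic facts about integration and compact metric spaces. We need neither the theorems of Prokhorov and Banach--Alaoglu, nor disintegration, nor results on Young measures or the $w$-$s$ topology. The one measurable selection that we use is proved in a few lines. Two hypotheses of \cite{Sal17}, local compactness and continuity of the channels, are not used. Our contribution is nevertheless the proof and not added generality: unlike \cite{Yuk20}, we keep the assumption of \cite{Sal17} that the cost is jointly lower semi-continuous.

Several ingredients have precedents. Equicontinuity of partially integrated costs and the Arzel\`a--Ascoli theorem appear in \cite[Lemmas~3.2--3.5]{GYBL15}, where they serve the convergence of strategic measures. Replacing one agent at a time by a best response is the usual way of applying Blackwell's theorem to a randomized optimum; here it is done along a sequence, before any optimum is known to exist. Approximation of the cost from below is standard and is also used in \cite{Sal17}. The metric on observations in Lemma~\ref{lem:limit} resembles the neighborhood distance of \cite{LS10}, and Proposition~\ref{prop:index} is a Lagrange multiplier argument akin to Fatou's lemma in several dimensions \cite{Sch70}.

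Section~\ref{sec:model} contains the model and the auxiliary results. Static teams are treated in Section~\ref{sec:static} and dynamic teams in Section~\ref{sec:dynamic}. Section~\ref{sec:conc} gives a brief conclusion.

\subsection{Notation and Conventions}

A Borel space is a non-empty Borel subset of a complete separable metric space. Metrics are denoted by $d$, finite products carry the sum metric, and measurability is in the Borel sense. The subscript $-i$ means that coordinate $i$ is omitted, and $\bu^{[1:i-1]} = (u_1,\ldots,u_{i-1})$. We write $\gamma\otimes\mu$ for the measure $\gamma(du|y)\mu(dy)$. A family of probability measures is \emph{tight} if, for each $\varepsilon>0$, one compact set has measure at least $1-\varepsilon$ under all of them. A real function $F(y,u)$ is \emph{Carath\'eodory} if it is measurable in $y$ and continuous in $u$. On Borel spaces, such a function is jointly measurable.

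\section{Intrinsic Model for Sequential Teams}\label{sec:model}

We use Witsenhausen's model in the form given in \cite{Sal17}. There are $N$ agents, and the state $x$ has law $\rP$ on a Borel space $\sX$. Agent~$i$ has Borel spaces $\sY_i$ of observations and $\sU_i$ of actions, and its observation is drawn from a stochastic kernel $W_i(dy_i|x,\bu^{[1:i-1]})$. The team is \emph{static} if every $W_i$ depends on $x$ alone. Put $\sY=\prod_i\sY_i$ and $\sU=\prod_i\sU_i$.

A \emph{policy} is a tuple $\ug=(\gamma_1,\ldots,\gamma_N)$ of stochastic kernels $\gamma_i(du_i|y_i)$, and ${\bf\Gamma}$ is the set of policies. A measurable map $\varphi:\sY_i\to\sU_i$ is identified with the kernel $\delta_{\varphi(y_i)}$. A policy made up of such maps is \emph{deterministic}. Given a measurable cost function $c:\sX\times\sY\times\sU\to[0,\infty)$, set
\begin{align}
J(\ug) \coloneqq \int c(x,\by,\bu)\,\rP(dx)\prod_{i=1}^N W_i(dy_i|x,\bu^{[1:i-1]})\,\gamma_i(du_i|y_i). \label{eq:J}
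\end{align}

\begin{definition}
The \emph{optimal team cost} is $J^*\coloneqq\inf_{\ug\in{\bf\Gamma}}J(\ug)$. A policy $\ug$ is \emph{optimal} if $J(\ug)=J^*$.
\end{definition}

\subsection{Auxiliary Results}

We begin with the form of the Arzel\`a--Ascoli theorem that we need.

\begin{theorem}[{\cite[Chapter~7]{Roy88}}]\label{thm:AA}
Suppose that a sequence of real functions on a separable metric space is bounded and equicontinuous at each point. Then a subsequence converges to a continuous function, uniformly on every compact set.
\end{theorem}

The next fact is classical. We include its proof.

\begin{proposition}\label{prop:min}
Let $\sE$ be a Borel space and $K$ a non-empty compact metric space. Suppose that Carath\'eodory functions $F_m:\sE\times K\to[0,\infty)$ increase to $F:\sE\times K\to[0,\infty]$. Then $\min_K F_m(y,\cdot\,)\uparrow\min_K F(y,\cdot\,)$ for all $y$, these minima are measurable in $y$, and there is a measurable $\varphi:\sE\to K$ with $F(y,\varphi(y))=\min_K F(y,\cdot\,)$ for all $y$.
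\end{proposition}

\begin{proof}
Let $s=\sup_m\min_K F_m(y,\cdot\,)$, so that $F(y,\cdot\,)\geq s$. The compact sets $\{F_m(y,\cdot\,)\leq s\}$ are non-empty and decreasing, and $F(y,\cdot\,)=s$ exactly on their intersection. This proves the convergence. The minima are measurable because $\min_K F_m(y,\cdot\,)$ is an infimum over a countable dense set.

Every non-empty compact metric space is a continuous image of the Cantor set \cite[Theorem~4.18]{Kec95}, so we may assume that $K\subset[0,1]$. Let $\varphi(y)$ be the smallest minimizer of $F(y,\cdot\,)$. For $t\geq\min K$, we have $\varphi(y)\leq t$ if and only if $\min_{K\cap[0,t]}F(y,\cdot\,)=\min_K F(y,\cdot\,)$. Hence $\varphi$ is measurable.
\end{proof}

The last result will select, for each observation, a compact set of actions over which to minimize. For $\varepsilon>0$ and a sequence $a=(a_0,a_1,\ldots)$ in $[0,\infty]$, put
\[
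\Phi_\varepsilon(a)\coloneqq\min_{k\geq0}\,(a_k+\varepsilon k).
\]
For finite $T$, only the indices $k\leq T/\varepsilon$ affect $\min\{\Phi_\varepsilon(a),T\}$. Thus the minimum is attained, and $\Phi_\varepsilon$ is continuous under coordinatewise convergence.

\begin{proposition}\label{prop:index}
Let $g=(g_0,g_1,\ldots)$ be measurable $[0,\infty]$-valued functions on a probability space $(\sE,\mu)$, and let $b<\infty$. If $\int\Phi_\varepsilon(g)\,d\mu\leq b+\varepsilon$ for all $\varepsilon>0$, then there is a measurable $\ell:\sE\to\{0,1,\ldots\}$ with $\int g_{\ell(y)}(y)\,\mu(dy)\leq b$.
\end{proposition}

\begin{proof}
For $j\geq1$, let $\ell_j(y)$ be the least index attaining $\Phi_{1/j}(g(y))$. It is measurable, and
\[
\int g_{\ell_j}\,d\mu+\frac1j\int\ell_j\,d\mu\leq b+\frac1j .
\]
If $\int\ell_j\,d\mu\geq1$ for some $j$, take $\ell=\ell_j$. Otherwise $\ell\coloneqq\liminf_j\ell_j$ is finite almost everywhere by Fatou's lemma. At a point where it is finite, $\ell=\ell_j$ for infinitely many $j$. There $g_\ell\leq\Phi_{1/j}(g)$ for these $j$, and hence for all $j$, since the right side is non-increasing in $j$. Set $\ell=0$ on the remaining null set, integrate, and let $j\to\infty$.
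\end{proof}

\section{Existence of an Optimal Strategy for Static Teams}\label{sec:static}

Throughout this section the team is static. The hypotheses are as follows.

\begin{assumption}\label{as1}\leavevmode
\begin{itemize}
\item[(a)] $c$ is lower semi-continuous on $\sX\times\sY\times\sU$.
\item[(b)] For each $i$, there are a probability measure $\mu_i$ on $\sY_i$ and a measurable $q_i\geq0$ such that $W_i(dy_i|x)=q_i(y_i,x)\mu_i(dy_i)$ for all $x$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as2}
There is an $L>0$ such that $\{\gamma_i\otimes\mu_i:\ \ug\in{\bf\Gamma},\ J(\ug)<J^*+L\}$ is tight for each $i$.
\end{assumption}

\begin{remark}
These are Assumption~1-(a),(d) and Assumption~2 of \cite{Sal17}, so Theorem~\ref{thm:main} below contains \cite[Theorem~7]{Sal17}. Joint measurability of $q_i$ is no restriction: if $W_i(\,\cdot\,|x)\ll\mu_i$ for all $x$, then a jointly measurable density exists because the $\sigma$-algebra of $\sY_i$ is countably generated \cite[Chapter~V]{Cin11}.
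\end{remark}

\subsection{Limits of Conditional Costs}

For $m\geq1$ and $z\in\sX\times\sY\times\sU$, let
\[
c_m(z)\coloneqq\inf_{z'}\bigl[\min\{c(z'),m\}+m\,d(z,z')\bigr].
\]
Then $0\leq c_m\leq m$, the function $c_m$ is $m$-Lipschitz, and $c_m\uparrow c$ by lower semi-continuity. Define $J_m$ by \eqref{eq:J} with $c_m$ in place of $c$. By monotone convergence, $J_m\uparrow J$.

Fix an agent $i$ and a sequence of policies $\{\ug^{(n)}\}$, and write $(y,u)$ for $(y_i,u_i)$. Let $\|\cdot\|_1$ be the norm of $L_1(\rP)$ and put $w(y)\coloneqq\|q_i(y,\cdot\,)\|_1$. Since $\int w\,d\mu_i=1$, we can make $w$ finite everywhere by setting $q_i(y,\cdot\,)=0$ on a $\mu_i$-null set. This does not change $W_i$. The (unnormalized) \emph{conditional costs} of Agent~$i$ are
\[
G_m^n(y,u)\coloneqq\int c_m(x,y,\by_{-i},u,\bu_{-i})\,q_i(y,x)\,\rP(dx)\prod_{j\neq i}W_j(dy_j|x)\,\gamma_j^{(n)}(du_j|y_j).
\]
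They satisfy $0\leq G_m^n(y,u)\leq m\,w(y)$. By Tonelli's theorem, they are measurable and
\begin{align}
J_m\bigl(\gamma_i,\ug_{-i}^{(n)}\bigr)=\int G_m^n\,d(\gamma_i\otimes\mu_i)\qquad\text{for every kernel }\gamma_i. \label{eq:cond}
\end{align}

\begin{lemma}\label{lem:limit}
Under Assumption~\ref{as1}, there are Carath\'eodory functions $0\leq G_1\leq G_2\leq\cdots$ on $\sY_i\times\sU_i$ and a subsequence along which $G_m^n(y,\cdot\,)\to G_m(y,\cdot\,)$ uniformly on compact subsets of $\sU_i$, for all $m$ and $y$.
\end{lemma}

\begin{proof}
Since $c_m$ is $m$-Lipschitz and bounded by $m$,
\[
|G_m^n(y,u)-G_m^n(y',u')|\leq m\,w(y)\bigl[d(y,y')+d(u,u')\bigr]+m\,\|q_i(y,\cdot\,)-q_i(y',\cdot\,)\|_1 .
\]
So $\{G_m^n\}_n$ is equicontinuous at each point when $\sY_i$ is given the metric $d(y,y')+\|q_i(y,\cdot\,)-q_i(y',\cdot\,)\|_1$. With this metric $\sY_i$ is separable, being isometric to a subset of the separable space $\sY_i\times L_1(\rP)$. Apply Theorem~\ref{thm:AA} for each $m$ and take a diagonal subsequence. The limits $G_m$ are continuous in $u$. As pointwise limits, they are non-decreasing in $m$ and measurable for the original $\sigma$-algebra.
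\end{proof}

\subsection{Existence of Team-Optimal Policies}

Call a sequence of policies $\{\ug^{(n)}\}$ \emph{quasi-minimizing} if
\[
\limsup_{n\to\infty}J_m(\ug^{(n)})\leq J^*\qquad\text{for every }m.
\]
This property passes to subsequences. We first show that it survives when one agent is given a suitable fixed deterministic policy.

\begin{theorem}\label{thm:fix}
Suppose that Assumption~\ref{as1} holds and $J^*<\infty$. Let $\{\ug^{(n)}\}$ be quasi-minimizing, and let $i$ be such that $\{\gamma_i^{(n)}\otimes\mu_i\}_n$ is tight. Then there is a measurable $\varphi:\sY_i\to\sU_i$ such that a subsequence of $\{(\varphi,\ug_{-i}^{(n)})\}$ is quasi-minimizing.
\end{theorem}

\begin{proof}
Pass to the subsequence of Lemma~\ref{lem:limit} and put $G=\sup_m G_m$. By tightness, there are non-empty compact sets $K_0\subset K_1\subset\cdots$ in $\sU_i$ with $(\gamma_i^{(n)}\otimes\mu_i)\{u\notin K_k\}\leq2^{-k-1}$ for all $n$ and $k$. The function
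\[
h(u)\coloneqq\inf\{k:u\in K_k\}=\sum_{k\geq0}1_{\{u\notin K_k\}}
\]
therefore has integral at most $1$ under each $\gamma_i^{(n)}\otimes\mu_i$.

Let $g_k^{m,n}(y)$, $g_k^m(y)$, and $g_k(y)$ be the minima over $K_k$ of $G_m^n(y,\cdot\,)$, $G_m(y,\cdot\,)$, and $G(y,\cdot\,)$, respectively. Taking $k=h(u)$ when $h(u)$ is finite shows that $\Phi_\varepsilon(g^{m,n}(y))\leq G_m^n(y,u)+\varepsilon h(u)$ for all $y$ and $u$. Integrating against $\gamma_i^{(n)}\otimes\mu_i$ and using \eqref{eq:cond}, we get
\[
\int\Phi_\varepsilon(g^{m,n})\,d\mu_i\leq J_m(\ug^{(n)})+\varepsilon .
\]
Now $g_k^{m,n}\to g_k^m$ as $n\to\infty$ by Lemma~\ref{lem:limit}, and $g_k^m\to g_k$ as $m\to\infty$ by Proposition~\ref{prop:min}. Since $\Phi_\varepsilon$ is continuous, two applications of Fatou's lemma give $\int\Phi_\varepsilon(g)\,d\mu_i\leq J^*+\varepsilon$ for every $\varepsilon>0$.

Let $\ell$ be given by Proposition~\ref{prop:index} with $b=J^*$. By Proposition~\ref{prop:min}, there is a measurable minimizer $\psi_k(y)$ of $G(y,\cdot\,)$ over $K_k$. Then $\varphi(y)\coloneqq\psi_{\ell(y)}(y)$ is measurable, and
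\[
\int G(y,\varphi(y))\,\mu_i(dy)=\int g_{\ell(y)}(y)\,\mu_i(dy)\leq J^*.
\]
Finally, \eqref{eq:cond} and dominated convergence, with the bound $m\,w$, give for every $m$
\[
\lim_{n\to\infty}J_m\bigl(\varphi,\ug_{-i}^{(n)}\bigr)=\int G_m(y,\varphi(y))\,\mu_i(dy)\leq J^*. \qedhere
\]
\end{proof}

The main theorem follows by repeating this step.

\begin{theorem}\label{thm:main}
A static team that satisfies Assumptions~\ref{as1} and~\ref{as2} has a deterministic policy that is optimal in ${\bf\Gamma}$.
\end{theorem}

\begin{proof}
If $J^*=\infty$, every policy is optimal. Otherwise choose policies with $J(\ug^{(n)})<J^*+L/n$. This sequence is quasi-minimizing because $J_m\leq J$, and $\{\gamma_i^{(n)}\otimes\mu_i\}_n$ is tight for each $i$ by Assumption~\ref{as2}.

Apply Theorem~\ref{thm:fix} for $i=1,\ldots,N$ in turn. When Agent~$i$ is reached, its policies form a subsequence of the original ones, so the tightness hypothesis still holds. The outcome is a quasi-minimizing sequence all of whose terms equal one deterministic policy $\ug^*$. Hence $J(\ug^*)=\sup_m J_m(\ug^*)\leq J^*$.
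\end{proof}

\section{Existence of an Optimal Strategy for Dynamic Teams}\label{sec:dynamic}

As in \cite{Sal17}, Witsenhausen's static reduction \cite{Wit88} carries the result over to dynamic teams. The following is Assumption~4 of \cite{Sal17} without local compactness.

\begin{assumption}\label{as3}\leavevmode
\begin{itemize}
\item[(a)] $c$ is lower semi-continuous on $\sX\times\sY\times\sU$.
\item[(b)] For each $i$, there are a probability measure $\nu_i$ on $\sY_i$ and a lower semi-continuous $[0,\infty)$-valued function $f_i$ such that $W_i(dy_i|x,\bu^{[1:i-1]})=f_i(x,\bu^{[1:i-1]},y_i)\,\nu_i(dy_i)$.
\item[(c)] There is an $L>0$ such that $\{\gamma_i\otimes\nu_i:\ \ug\in{\bf\Gamma},\ J(\ug)<J^*+L\}$ is tight for each $i$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:dyn}
A sequential team that satisfies Assumption~\ref{as3} has a deterministic policy that is optimal in ${\bf\Gamma}$.
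\end{theorem}

\begin{proof}
The function $\tilde c\coloneqq c\prod_i f_i$ is lower semi-continuous, since its factors are finite, non-negative, and lower semi-continuous. By \eqref{eq:J}, every policy satisfies
\[
J(\ug)=\int\tilde c(x,\by,\bu)\,\rP(dx)\prod_{i=1}^N\nu_i(dy_i)\,\gamma_i(du_i|y_i).
\]
This is the expected cost of the static team with cost function $\tilde c$, reference measures $\mu_i=\nu_i$, and densities $q_i\equiv1$. That team satisfies Assumptions~\ref{as1} and~\ref{as2}, so Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}
Theorem~\ref{thm:dyn} contains \cite[Theorem~9]{Sal17}. Its hypotheses are checked for Witsenhausen's counterexample and for the Gaussian relay channel in \cite[Sections~V and~VI]{Sal17}. Those checks do not depend on how existence is proved, and we do not repeat them.
\end{remark}

\section{Conclusion}\label{sec:conc}

We have reproved the static and dynamic existence theorems of \cite{Sal17}, which concern teams with lower semi-continuous costs, dominated observations, and tight near-optimal policies. The compactness that the problem requires is already present in the conditional costs of a single agent. A deterministic optimal policy can therefore be built one agent at a time, without first finding a randomized one.

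\end{document}
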